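# EXPONENTIALLY ACCURATE EIGENPAIRS OF MULTISCALE DIFFUSIONS ON TORI FROM TWO LAGS OF THE SLOW VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the leading eigenpairs of a multiscale diffusion can be recovered from its slow variables, sampled at an interval $\tau$ that is bounded above. The process lives on a torus and has smooth coefficients, nondegenerate fast noise and an elliptic homogenized limit. It may be fully coupled and nonreversible, and its slow noise may vanish. For the conditional expectation operator of the slow variables, Crommelin and Vanden-Eijnden obtained an error $O(\epsilon)$, where $\epsilon^2$ is the fast timescale. We prove that for stationary data and separated eigenvalues the eigenvalue error is $O(\epsilon^2)$ whenever $\tau\ge C\epsilon^2$, and that this order is attained.

Our main result concerns the combination of the operators at lags $\tau$ and $2\tau$. If these are known exactly and $\tau\ge C\epsilon^2\log(1/\epsilon)$, a regularized generalized eigenvalue problem returns all leading eigenvalues with error $O(\exp(-c\min\{\tau/\epsilon^2,1/\epsilon\}))$. There are no spurious leading eigenvalues, and no separation or local equilibrium condition is needed. The result is stable under errors in the operators. An example shows that the exponent has the correct order for $\tau\le\epsilon$.

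**Key words.** multiscale diffusion, partial observation, generator, eigenvalue estimation, homogenization, subsampling, hypocoercivity

**AMS subject classifications.** 62M05, 60J60, 60J35, 47A75, 35B27, 47D07

## 1. Introduction.

Timeseries in molecular dynamics and climate science often record only the slow variables of a system with widely separated timescales. A standard model for such data is the pair of stochastic differential equations

$$dX_t=\Big(\frac1\epsilon F_1+F_0\Big)(X_t,Y_t)\,dt+\alpha(X_t,Y_t)\,dW^x_t,\tag{1.1a}$$
$$dY_t=\frac1{\epsilon^2}G(X_t,Y_t)\,dt+\frac1\epsilon\beta(X_t,Y_t)\,dW^y_t,\tag{1.1b}$$

where $W^x,W^y$ are independent Wiener processes, $X_t$ is observed and $Y_t$ is hidden. Under centering and ergodicity conditions, $X_t$ converges in law as $\epsilon\to0$ to a homogenized diffusion with generator $\mathscr L^H$ [16, 18, 23].

The slow relaxation of (1.1) is described by the leading eigenpairs $(\lambda_k,\phi_k)$ of its generator $\mathscr L$. These are also eigenpairs of $P_\tau=\exp(\tau\mathscr L)$, with eigenvalues $\Lambda_k=e^{\tau\lambda_k}$. However, observations of $X_t$ at interval $\tau$ do not give direct access to $P_\tau$. They give access to the operators

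$$(S_tf)(x)=\mathbb E\big(f(X_t)\,|\,X_0=x\big),\qquad t=\tau,2\tau,\dots,\tag{1.2}$$

which do not form a semigroup.

Crommelin and Vanden-Eijnden [7, theorems 1 and 3] compared $S_\tau$ with $P_\tau$, starting from formal expansions of the eigenfunctions. They found that a leading eigenpair is reproduced with error $O(\epsilon)$ if $\tau\gg\epsilon^2$ and $\Lambda_k$ is at distance $\gg\epsilon$ from the other eigenvalues. The leading eigenvalues are only $O(\tau)$ apart, so the second condition requires $\tau\gg\epsilon$. The resulting error in $\lambda_k$ is $O(\epsilon/\tau)$.

Sharper results are available for special classes of processes. In the reversible case, the eigenvalue error of a projected operator is quadratic in the projection error of the eigenfunctions [8, 21]. Related estimates concern projected generators [13] and the position marginal of Langevin dynamics [5]. For motion in a two-scale potential, the bias of drift estimators at short sampling intervals [15] can be removed asymptotically by filtering the data [1].

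Another approach is to use more than one lag. In the generalized eigenvalue method of lattice field theory [12, 6], the semigroup is selfadjoint, the observables form a fixed finite set, and the error decays exponentially as the lags tend to infinity. Multi-lag estimators for two-state kinetics are analyzed in [17]. Observable operator models [22, 14] combine two lags through a truncated singular value decomposition, and they give exact eigenvalues under a finite-rank assumption on $P_\tau$.

These analyses do not cover (1.1). If $F_1\not\equiv0$, the process is nonreversible for small $\epsilon$ (see appendix A). Nor is $P_\tau$ asymptotically of fixed finite rank, since each of the infinitely many eigenvalues of $\mathscr L^H$ produces an eigenvalue of $P_\tau$ that stays away from zero as $\epsilon\to0$.

In this paper we show that two lags nevertheless give exponential accuracy in the scale separation. We work on tori, with smooth coefficients, nondegenerate $\beta$, elliptic $\mathscr L^H$ and $\tau\le T$. For exactly known operators and a separated eigenvalue, the results compare as follows.

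| | lags | sampling interval | error in $\lambda_k$ |
|---|---|---|---|
| [7] | $\tau$ | $\tau\gg\epsilon$ | $O(\epsilon/\tau)$ |
| theorem 5 | $\tau$ | $\tau\ge C\epsilon^2$ | $O(\epsilon^2/\tau)$ |
| corollary 8 | $\tau,\,2\tau$ | $\tau\ge C\epsilon^2\log(1/\epsilon)$ | $O\big(e^{-c\min\{\tau/\epsilon^2,\,1/\epsilon\}}\big)$ |

The first two rows assume that $Y_0$ is in, or close to, local equilibrium. The last row does not, and it also holds for multiple eigenvalues.

The two-lag estimator is essentially that of [22, 14]. Our contribution is its error bound, which rests on lemma 9: up to an exponentially small remainder, $P_\tau u$ is determined by its average over the fast variables. The proof combines hypocoercivity [9], the Dirichlet quotient of [2, 4], and an approximate intertwining of the kind used in adiabatic theory [20]. The statement resembles the squeezing property of dissipative equations [19]. An observation estimate at one time for kinetic transport, obtained through the diffusion approximation, appears in [3].

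Section 2 fixes the assumptions and notation. In section 3 we construct the leading spectrum of $P_\tau$. Sections 4 and 5 treat one lag and two lags, respectively. Examples that give lower bounds are presented in section 6, and section 7 discusses the limitations of the results.

## 2. Mathematical preliminaries.

We take $X_t\in\Omega_x=(\mathbb R/2\pi\mathbb Z)^n$ and $Y_t\in\Omega_y=(\mathbb R/2\pi\mathbb Z)^m$, with $dx$ and $dy$ normalized to mass one. The coefficients in (1.1) are $C^\infty$ and independent of $\epsilon$. The generator is $\mathscr L=\epsilon^{-2}\mathscr L_2+\epsilon^{-1}\mathscr L_1+\mathscr L_0$, where

$$\mathscr L_2=G\cdot\nabla_y+\tfrac12\beta\beta^T:\nabla_y\nabla_y,\qquad \mathscr L_1=F_1\cdot\nabla_x,\qquad \mathscr L_0=F_0\cdot\nabla_x+\tfrac12\alpha\alpha^T:\nabla_x\nabla_x .$$

Three assumptions are in force throughout. The first is:

**(A1)** $\beta\beta^T$ is positive definite everywhere.

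For each $x$, the operator $\mathscr L_2$ then has a unique invariant density $\rho(x,\cdot)$, and $\rho$ is smooth and positive. We work in the complex Hilbert space $\mathscr F=L^2(\rho\,dx\,dy)$, with norm $\|\cdot\|$, and denote adjoints by $\dagger$. The orthogonal projection onto $\mathscr F_x=L^2(\Omega_x,dx)$ is

$$(\Pi u)(x)=\int u(x,y)\rho(x,y)\,dy,$$

and we put $Q=1-\Pi$. The Poincaré inequality $\|Qu\|\le C\|\nabla_yu\|$ holds. The other two assumptions are:

**(A2)** $\Pi F_1=0$.

**(A3)** $\Pi(F_1F_1^T+\alpha\alpha^T)$ is positive definite for every $x$.

Let $\mathscr L_2^{-1}$ be the inverse of $\mathscr L_2$ on smooth functions with $\Pi u=0$. On functions of $x$, define

$$\Theta=-\mathscr L_2^{-1}\mathscr L_1,\qquad \mathscr L^H=\Pi(\mathscr L_0+\mathscr L_1\Theta),\qquad P^H_t=\exp(t\mathscr L^H).\tag{2.1}$$

The diffusion matrix $a^H$ of $\mathscr L^H$ satisfies

$$p\cdot a^Hp=\Pi|\alpha^Tp|^2+\Pi|\beta^T\nabla_y\mathscr L_2^{-1}(F_1\cdot p)|^2 .$$

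Hence (A3) says exactly that $\mathscr L^H$ is elliptic. It allows $\alpha=0$.

To treat $\mathscr L$ and $\mathscr L^\dagger$ together, we note that for both of them the parts of order $\epsilon^{-1}$ and $1$ have the form

$$\mathscr L_1=F\cdot\nabla_x+V_1,\qquad \mathscr L_0=\frac1{2\rho}\nabla_x\cdot(\rho\,\alpha\alpha^T\nabla_x)+b\cdot\nabla_x+V_0,\qquad \Pi F=0,\quad \Pi V_1=0,\tag{2.2}$$

with smooth real coefficients. For the adjoint, $F=-F_1$ and $V_1=-\rho^{-1}\nabla_x\cdot(\rho F_1)$. Moreover, $\mathscr L_2^\dagger$ is a diffusion operator with the same $\beta$ and $\rho$, and (2.1) applied to $\mathscr L^\dagger$ gives $(\mathscr L^H)^\dagger$. Lemmas 1, 2 and 9 are proved for the form (2.2), so they also hold for the adjoint. Both semigroups preserve $C^\infty$, by the Feynman–Kac formula and the smoothness of stochastic flows. We compute with smooth functions and extend inequalities by density.

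To specify $S_t$, let the density of $Y_0$ given $X_0=x$ be $w(x,y)\rho(x,y)$, so that $\Pi w=1$. Then

$$S_t=\Pi_wP_t|_{\mathscr F_x},\qquad \Pi_wu=\Pi(wu).\tag{2.3}$$

The operator $\Pi_w$ is a projection onto $\mathscr F_x$. The function $w$ may depend on $\epsilon$, and we will impose one of the conditions

$$\textbf{(W1)}\quad\sup_x\Pi(w^2)\le C_0,\qquad\qquad \textbf{(W2)}\quad\sup_x\Pi\big((w-1)^2\big)\le C_0\epsilon^2 .$$

They imply $\|\Pi_w\|\le C$ and $\|\Pi_w-\Pi\|\le C\epsilon$, respectively. The operator $\Pi P_\tau$ studied in [7] corresponds to $w=1$. For the stationary process $w\neq1$ in general, but both conditions hold (proposition 10).

We write $\partial=\epsilon\nabla_x$ and $R=(1-\epsilon^2\Delta_x)^{-1}$. The generator in the fast time $s=t/\epsilon^2$ is $\mathscr A=\epsilon^2\mathscr L$. The seminorm

$$[u]^2=\|Qu\|^2+\langle(1-R)\Pi u,\Pi u\rangle\tag{2.4}$$

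measures the part of $u$ that depends on $y$ or oscillates in $x$ on the scale $\epsilon$. By Fourier series, for $u\in\mathscr F$ and $f\in H^1=H^1(\Omega_x)$,

$$[u]\le\|u\|,\qquad\|u-R\Pi u\|\le[u],\qquad\|\partial R\Pi u\|\le[u],\qquad[f]\le\epsilon\|f\|_{H^1}.\tag{2.5}$$

Finally, we fix an upper bound $T$ for the sampling interval. Positive constants $c,C$ may depend on the coefficients, on $T$ and $C_0$, and on the numbers $\omega$ and $g_0$ chosen in section 3.3. They never depend on $\epsilon$ or $\tau$. We always take $\epsilon$ sufficiently small. For operators, $O(\cdot)$ refers to the operator norm.

## 3. Asymptotics of the multiscale semigroup.

### 3.1. Dissipation.

Because $\alpha$ may vanish, the usual energy estimate does not control oscillations in $x$. We therefore modify the norm, following the method of Dolbeault, Mouhot and Schmeiser [9].

LEMMA 1. *There is a selfadjoint operator $M$ on $\mathscr F$ with*

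$$\tfrac12\le M\le2,\qquad\|(M-1)u\|\le C[u],\qquad\|\nabla_y(M-1)u\|\le C\|u\|,$$

*such that for all smooth $u$,*

$$2\,\mathrm{Re}\langle\mathscr Au,Mu\rangle\le-c\big([u]^2+\|\nabla_yu\|^2+\|\alpha^T\partial u\|^2\big)+C\epsilon^2\|u\|^2.\tag{3.1}$$

We put $\mathcal E(u)=\langle Mu,u\rangle$. By (3.1), $\|P_t\|\le C$ for $t\le T$.

*Proof of lemma 1.* Integration by parts gives

$$\mathrm{Re}\langle\mathscr L_2u,u\rangle=-\tfrac12\|\beta^T\nabla_yu\|^2,\qquad \mathrm{Re}\langle\mathscr L_0u,u\rangle=-\tfrac12\|\alpha^T\nabla_xu\|^2+O(\|u\|^2).$$

It also gives $\mathrm{Re}\langle\mathscr L_1u,u\rangle=\langle Vu,u\rangle$ with $V=V_1-(2\rho)^{-1}\nabla_x\cdot(\rho F)$. Since $\Pi V=0$, this term is $O(\|Qu\|\|u\|)$. By the Poincaré and Young inequalities,

$$\mathrm{Re}\langle\mathscr Au,u\rangle\le-c\big(\|\nabla_yu\|^2+\|\alpha^T\partial u\|^2\big)+C\epsilon^2\|u\|^2.\tag{3.2}$$

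Let $f=R\Pi u$ and $d^2=\|\partial f\|^2+\|\partial\partial f\|^2$, so that $[u]^2=\|Qu\|^2+d^2$. Define $Bu=F\cdot\partial f$. Its adjoint is $B^\dagger u=-R\,\partial\cdot\Pi(FQu)\in\mathscr F_x$, and

$$\|Bu\|+\|\partial Bu\|+\|\nabla_yBu\|\le Cd,\qquad\|B^\dagger u\|+\|\partial B^\dagger u\|\le C\|Qu\|.\tag{3.3}$$

We estimate $\langle\mathscr Au,(B+B^\dagger)u\rangle$ term by term. One integration by parts shows that for any smooth $v$,

$$|\langle(\epsilon^2\mathscr L_0+\epsilon V_1)u,v\rangle|\le C\big(\|\alpha^T\partial u\|+\epsilon\|u\|\big)\big(\|v\|+\|\partial v\|\big).$$

For the fast generator we have $\langle\mathscr L_2u,B^\dagger u\rangle=0$ and

$$\langle\mathscr L_2u,Bu\rangle=\langle Qu,(\mathscr L_2^\dagger F)\cdot\partial f\rangle=O(\|Qu\|d).$$

Since $\Pi F=0$, we also have $\langle F\cdot\partial u,B^\dagger u\rangle=\langle F\cdot\partial Qu,B^\dagger u\rangle=O(\|Qu\|^2)$.

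For the remaining term, let $\Sigma=\Pi(FF^T+\alpha\alpha^T)$. We add and subtract $\langle\alpha^T\partial u,\alpha^T\partial f\rangle$, split $u=\Pi u+Qu$, and integrate by parts in the term with $Qu$. This gives

$$\langle F\cdot\partial u,Bu\rangle=\langle\Sigma\,\partial\Pi u,\partial f\rangle+O\big((\|Qu\|+\|\alpha^T\partial u\|)d\big).$$

Substituting $\Pi u=f-\sum_j\partial_j^2f$ and using (A3), we find

$$\mathrm{Re}\langle\Sigma\,\partial\Pi u,\partial f\rangle=\langle\Sigma\,\partial f,\partial f\rangle+\sum_j\langle\Sigma\,\partial\partial_jf,\partial\partial_jf\rangle+O(\epsilon d^2)\ge cd^2 .$$

Altogether,

$$\mathrm{Re}\langle\mathscr Au,(B+B^\dagger)u\rangle\ge cd^2-C\big(\|Qu\|^2+\|\alpha^T\partial u\|^2+\epsilon^2\|u\|^2\big).$$

By (3.2) and (3.3), the operator $M=1-\theta_0(B+B^\dagger)$ has the required properties if $\theta_0>0$ is a small constant. □

### 3.2. Homogenization in operator norm.

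The next lemma takes the place of lemma 2 of [7]. Its proof uses a smoothed corrector, as is customary for operator estimates in periodic homogenization [24].

LEMMA 2. *For $0<t\le T$ and $u\in\mathscr F$,*

$$\|P_tu-P^H_t\Pi u\|\le C([u]+\epsilon\|u\|),\tag{3.4a}$$
$$\mathcal E(P_tu)+c\,t\epsilon^{-2}[P_tu]^2\le\mathcal E(u)+Ct\|u\|^2,\tag{3.4b}$$
$$\|P_t-P^H_t\Pi\|\le C\epsilon\,t^{-1/2}.\tag{3.4c}$$

*Proof of lemma 2.* We first show that

$$\|P_tf-P^H_tf\|\le C\epsilon\|f\|_{H^1}\qquad(f\in H^1,\ t\le T).\tag{3.5}$$

Let $u^0=P^H_tf$ and $g=Ru^0$. Since $\mathscr L^H$ is elliptic,

$$\sup_{t\le T}\|u^0\|_{H^1}^2+\int_0^T\|u^0\|_{H^2}^2\,dt\le C\|f\|_{H^1}^2 .$$

By (2.1), the residual $\mathcal R=(d/dt-\mathscr L)(g+\epsilon\Theta g)$ equals

$$\mathcal R=(R\mathscr L^H-\mathscr L^HR)u^0-Q(\mathscr L_0+\mathscr L_1\Theta)g+\epsilon\Theta R\mathscr L^Hu^0-\epsilon\mathscr L_0\Theta g .$$

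The maps $1-R:H^{j+1}\to H^j$ and $\epsilon R:H^j\to H^{j+1}$ have norms $O(\epsilon)$ and $O(1)$. The operator $\Theta$ is of first order in $x$, and $\Pi\Theta=0$. Therefore

$$\|\mathcal R\|\le C\|u^0\|_{H^2},\qquad\|\Pi\mathcal R\|_{H^{-1}}\le C\epsilon\|u^0\|_{H^2}.$$

Let $e=P_tf-g-\epsilon\Theta g$. By (2.5) and lemma 1, $\|Me-R\Pi e\|\le C[e]$ and $\epsilon\|R\Pi e\|_{H^1}\le[e]+\epsilon\|e\|$. Hence

$$|\langle\mathcal R,Me\rangle|\le C\|u^0\|_{H^2}\big([e]+\epsilon\|e\|\big).$$

Together with (3.1), this gives $d\mathcal E(e)/dt\le C\mathcal E(e)+C\epsilon^2\|u^0\|_{H^2}^2$. Also, $\|g+\epsilon\Theta g-u^0\|\le C\epsilon\|f\|_{H^1}$ on $[0,T]$. Gronwall's inequality now yields (3.5).

Applying (3.5) to $f=R\Pi u$ and using (2.5), we obtain (3.4a) as well as $[P_tu]\le C([u]+\epsilon\|u\|)$. The latter bound implies

$$[P_{t'}u]^2\ge c[P_tu]^2-C\epsilon^2\|u\|^2\qquad(0\le t'\le t).$$

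Integrating (3.1) in time gives (3.4b).

For (3.4c), let $u_1=P_{t/2}u$. By (3.4b), $[u_1]\le C\epsilon t^{-1/2}\|u\|$. Then (3.4a) gives

$$\|P_tu-P^H_{t/2}\Pi u_1\|\le C\epsilon t^{-1/2}\|u\|.$$

By duality, (3.5) for the adjoint gives $\|\Pi u_1-P^H_{t/2}\Pi u\|_{H^{-1}}\le C\epsilon\|u\|$. Since $P^H_{t/2}:H^{-1}\to L^2$ has norm $O(t^{-1/2})$, (3.4c) follows. □

### 3.3. The leading eigenpairs.

Fix any $\omega>0$ such that no eigenvalue of $\mathscr L^H$ has real part $-\omega$. Let $\mathscr V^H$ be the sum of the generalized eigenspaces for the eigenvalues with larger real part, and let $J=\dim\mathscr V^H$. Choose $\omega_-<\omega<\omega_+$ so that no eigenvalue has real part in $[-\omega_+,-\omega_-]$.

LEMMA 3. *There is a projection $E$ of rank $J$ that commutes with all $P_t$. With $\mathscr V=E\mathscr F$, it satisfies*

$$\|E\|\le C,\qquad\|QE\|+\|EQ\|\le C\epsilon,\qquad\|\mathscr L|_{\mathscr V}\|\le C,\tag{3.6a}$$
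$$\|P_t(1-E)\|\le Ce^{-\omega_+t},\qquad\|(P_t|_{\mathscr V})^{-1}\|\le Ce^{\omega_-t}\qquad(t\ge0).\tag{3.6b}$$

*Moreover, $\mathscr L|_{\mathscr V}$ is similar to $\mathscr L^H|_{\mathscr V^H}+O(\epsilon)$.*

*Proof of lemma 3.* The compact operator $P^H_T\Pi$ has no spectrum on the circle $|z|=e^{-\omega_+T}$. By (3.4c), the resolvent of $P_T$ is uniformly bounded on this circle. Let $E$ and $E^H$ be the Riesz projections of $P_T$ and $P^H_T\Pi$ for its exterior. Then $E=E^H+O(\epsilon)$ and $QE^H=E^HQ=0$. This gives the rank of $E$ and the first two bounds in (3.6a). Cauchy's formula for $P_T^j(1-E)$ gives the first bound in (3.6b).

The map $W_0=E|_{\mathscr V^H}$ is an isomorphism onto $\mathscr V$ and differs from the inclusion by $O(\epsilon)$. The elements of $\mathscr V^H$ are smooth, so (3.5) gives

$$W_0^{-1}P_tW_0=P^H_t|_{\mathscr V^H}+O(\epsilon)\qquad(0\le t\le T).$$

The generator of a matrix semigroup $P_t$ equals $(\int_0^{t_0}P_t\,dt)^{-1}(P_{t_0}-1)$ whenever the integral is invertible. Taking $t_0$ small and fixed, we get $W_0^{-1}\mathscr LW_0=\mathscr L^H|_{\mathscr V^H}+O(\epsilon)$. The remaining bounds follow from this. □

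We call the eigenvalues $\lambda_1,\dots,\lambda_J$ of $\mathscr L|_{\mathscr V}$ the *leading* eigenvalues. From now on $0<\tau\le T$, $P=P_\tau$ and $r_\tau=e^{-\omega\tau}$. The spectrum of $P$ in $|z|\ge r_\tau$ consists of the numbers $\Lambda_k=e^{\tau\lambda_k}$. Summing geometric series on $\mathscr V$ and on $\ker E$, we obtain from (3.6b) that

$$\|(z-P)^{-1}\|\le C/\tau\qquad(|z|=r_\tau).\tag{3.7}$$

To allow for clusters of eigenvalues, fix $g_0>0$ and let

$$\ell_k=\#\{j\le J:\ |\Lambda_j-\Lambda_k|<g_0\tau\}.$$

We say that $\Lambda_k$ is *separated* if $\ell_k=1$. In that case $\phi_k$ and $\xi_k$ denote unit eigenfunctions of $P$ and $P^\dagger$ for $\Lambda_k$ and $\bar\Lambda_k$. The corresponding eigenfunction of the Fokker–Planck operator is $\rho\xi_k$, and its marginal in $x$ is $\Pi\xi_k$.

Both theorems below will be reduced to the following fact about matrices.

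LEMMA 4. *Let $0<\kappa\le c$, and let $z:[0,1]\to\mathbb C$ be continuous with $z(0)=\Lambda_k$. Suppose that for each $\vartheta$ there is a unit vector $v_\vartheta\in\mathscr V$ with $\|(z(\vartheta)-P)v_\vartheta\|\le\tau\kappa$. Then*

$$|z(1)-\Lambda_k|\le C\tau\kappa^{1/\ell_k}.$$

*If $\ell_k=1$, then $v_1$ is within $C\kappa$ of $\phi_k$, up to a phase.*

*Proof of lemma 4.* The matrix $N=(P-1)|_{\mathscr V}/\tau$ has norm $O(1)$ and eigenvalues $\mu_j=(\Lambda_j-1)/\tau$. For $\mu$ in a bounded set, Cramer's rule gives

$$\|(\mu-N)^{-1}\|\le C\prod_j|\mu-\mu_j|^{-1}.\tag{3.8}$$

The curve $\mu=(z-1)/\tau$ satisfies $|\mu|\le\|N\|+\kappa$, and hence $\prod_j|\mu-\mu_j|\le C\kappa$. It therefore lies in a union of $J$ discs of radius $(C\kappa)^{1/J}$. Being connected, it stays within $g_0/2$ of $\mu_k$. The factors with $|\mu_j-\mu_k|\ge g_0$ are thus bounded below. Repeating the argument with the other $\ell_k$ factors proves the first claim.

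If $\ell_k=1$, (3.8) bounds the resolvent on $|\mu-\mu_k|=g_0/2$. It then also bounds the eigenprojection $E_k$ and, inside this circle, the analytic function $(\mu-N)^{-1}(1-E_k)$. Hence $\|(1-E_k)v_1\|\le C\kappa$. □

## 4. Partial observation at one lag.

We begin with the operator considered in [7].

THEOREM 5. *Assume (A1)–(A3) and (W2), and let $\epsilon\le c$ and $C\epsilon^2\le\tau\le T$. The spectrum of $S_\tau$ in $|z|\ge r_\tau$ consists of $J$ eigenvalues, counted with algebraic multiplicity. They can be numbered so that*

$$|\hat\Lambda_k-\Lambda_k|\le C\tau\,(\epsilon^2/\tau)^{1/\ell_k}.\tag{4.1}$$

*If $\Lambda_k$ is separated, the corresponding eigenfunctions of $S_\tau$ and $S_\tau^\dagger$ can be normalized so that*

$$\|\hat\phi_k-\phi_k\|+\|\hat\xi_k-\xi_k\|\le C(\epsilon+\epsilon^2/\tau).\tag{4.2}$$

Thus, a separated eigenvalue of $P_\tau$ is reproduced with error $O(\epsilon^2)$, and the generator eigenvalues are recovered in the limit as soon as $\tau/\epsilon^2\to\infty$. For $\tau\ge\epsilon$, (4.2) is the $O(\epsilon)$ eigenfunction estimate of [7].

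The proof uses the resolvent of $P$ on $\ker E$,

$$\Gamma(z)=\sum_{j\ge0}z^{-j-1}P_{j\tau}(1-E),\qquad|z|\ge r_\tau,$$

and the following lemma.

LEMMA 6. *Let $\tilde Q=Q+O(\epsilon)$, $\epsilon^2\le\tau\le T$ and $|z|\ge r_\tau$. Then*

$$\|\Gamma(z)\tilde Q\|\le C(1+\epsilon/\tau),\qquad\|\tilde QP\,\Gamma(z)\tilde Q\|\le C\epsilon\,\tau^{-1/2}.$$

*Proof of lemma 6.* By (3.4c) and (3.6b),

$$\|P_t(1-E)\tilde Q\|\le C\epsilon(1+t^{-1/2})e^{-\omega_+t}\qquad(t>0).$$

Summation gives the first bound.

For the second, let $\|h\|=1$, $u=\Gamma(z)\tilde Qh$ and $v=(1-E)\tilde Qh$. Then

$$zu=Pu+v,\qquad\|v\|\le C,\qquad\|\Pi v\|\le C\epsilon,\qquad\tau\|u\|^2\le C.$$

Since $|z|^2\ge1-C\tau$, we have $\mathcal E(u)\le\mathcal E(zu)+C$. Also $\|MPu-\Pi Pu\|\le C[Pu]$. Therefore (3.4b) gives

$$c\tau\epsilon^{-2}[Pu]^2\le\mathcal E(zu)-\mathcal E(Pu)+C=2\,\mathrm{Re}\langle MPu,v\rangle+\mathcal E(v)+C\le C[Pu]+C.$$

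It follows that $[Pu]\le C\epsilon\tau^{-1/2}$. Finally, $\|\tilde QPu\|\le[Pu]+C\epsilon\|u\|\le C\epsilon\tau^{-1/2}$. □

*Proof of theorem 5.* Let $\tilde Q=1-\Pi_w$, which is a projection, and put $P^\vartheta=P-\vartheta\tilde QP$ for $0\le\vartheta\le1$. At $\vartheta=1$ this operator is $\Pi_wP$. It has the same nonzero spectrum as $S_\tau$, with the same generalized eigenspaces.

On $|z|=r_\tau$ we write $(z-P)^{-1}=\Gamma(z)+E(z-P)^{-1}E$. By lemma 6, (3.6a) and (3.7),

$$\|\tilde QP(z-P)^{-1}\tilde Q\|\le C\epsilon\tau^{-1/2}+C\epsilon^2/\tau\le\tfrac12$$

if $\tau/\epsilon^2$ is large enough. Because $z-P^\vartheta=z-P+\vartheta\tilde Q\,(\tilde QP)$, this operator is invertible on the circle for every $\vartheta$. The spectrum of $P^\vartheta$ outside the circle therefore consists of $J$ eigenvalues, which can be followed along continuous curves starting at the $\Lambda_k$ [11, II.5.2 and IV.3.5].

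Suppose $P^\vartheta f=zf$ with $f\ne0$ and $|z|>r_\tau$. Put $h=\tilde QPf$, so that $h=\tilde Qh$ and $(z-P)f=-\vartheta h$. Then

$$f=Ef-\vartheta\Gamma(z)\tilde Qh,\qquad h=\tilde QPEf-\vartheta\tilde QP\,\Gamma(z)\tilde Qh .$$

By lemma 6 and (3.6a), $\|h\|\le C\epsilon\|Ef\|$. In particular $Ef\ne0$, and

$$\|(z-P)Ef\|\le\|E\tilde Qh\|\le C\epsilon^2\|Ef\|,\qquad\|f-Ef\|\le C(\epsilon+\epsilon^2/\tau)\|Ef\|.$$

Lemma 4 with $\kappa=C\epsilon^2/\tau$ gives (4.1) and the bound for $\hat\phi_k$.

The same argument applies to $P^\dagger$ and the projection $\Pi_w^\dagger=w\Pi$. If $\hat\xi_k$ is an eigenfunction of $S_\tau^\dagger=\Pi P^\dagger w$, then $w\hat\xi_k$ is an eigenfunction of $\Pi_w^\dagger P^\dagger$. By (W2), $\|w\hat\xi_k-\hat\xi_k\|\le C\epsilon\|\hat\xi_k\|$. This completes the proof of (4.2). □

## 5. Partial observation at two lags.

### 5.1. The estimator and its error.

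A timeseries with sampling interval $\tau$ also provides $S_{2\tau}$. We use it through the generalized eigenvalue problem $S_{2\tau}v=\Lambda S_\tau v$, which must be regularized because $S_\tau$ is smoothing. Let $\tilde S_1,\tilde S_2$ be operators on $\mathscr F_x$ with

$$\|\tilde S_1-S_\tau\|+\|\tilde S_2-S_{2\tau}\|\le\zeta.\tag{5.1}$$

Here $\zeta\ge0$ accounts for sampling and discretization errors. Given a threshold $\delta>0$, the procedure is:

1. Discard the singular values of $\tilde S_1$ that do not exceed $\delta$, and form the pseudoinverse $\tilde S_1^+$. That is, $\tilde S_1^+=\psi(\tilde S_1^\dagger\tilde S_1)\tilde S_1^\dagger$, with $\psi(t)=1/t$ for $t>\delta^2$ and $\psi(t)=0$ otherwise.
2. Compute the leading eigenpairs of $K=\tilde S_2\tilde S_1^+$.
3. For the adjoint eigenfunctions, use $K'=(\tilde S_1^+\tilde S_2)^\dagger$. Its nonzero eigenvalues are the complex conjugates of those of $K$.

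THEOREM 7. *Assume (A1)–(A3) and (W1). There are constants $c_*,c,C>0$ with the following property. Let $\epsilon\le c$ and $0<\tau\le T$, put*

$$\eta=\exp\Big(-c_*\min\Big\{\frac\tau{\epsilon^2},\frac1\epsilon\Big\}\Big),\tag{5.2}$$

*and suppose that*

$$C(\eta+\zeta)/\tau\le\delta\le c\tau^2.\tag{5.3}$$

*Then the spectrum of $K$ in $|z|\ge r_\tau$ consists of $J$ eigenvalues, counted with algebraic multiplicity. They can be numbered so that*

$$|\hat\Lambda_k-\Lambda_k|\le C\tau\,(\delta/\tau^2)^{1/\ell_k}.\tag{5.4}$$

*If $\Lambda_k$ is separated, the corresponding eigenfunctions of $K$ and $K'$ can be normalized so that*

$$\|\hat\phi_k-\Pi_w\phi_k\|+\|\hat\xi_k-\Pi\xi_k\|\le C\delta/\tau^2.\tag{5.5}$$

Thus, partial observation has no more effect on the bounds than an error of size $\eta$ in the two operators. If $\eta\le\zeta\le c\tau^3$, one can take $\delta$ proportional to $\zeta/\tau$ without knowing $\epsilon$.

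For exact operators we obtain the bound announced in the introduction. We write $\hat\lambda_k=\tau^{-1}\log\hat\Lambda_k$, using the branch nearest to $\lambda_k$. This is the principal branch when $\tau$ is small.

COROLLARY 8. *Assume (A1)–(A3) and (W1), and let $\epsilon\le c$ and $C\epsilon^2\log(1/\epsilon)\le\tau\le T$. With $\zeta=0$ and $\delta=\eta^{1/2}$,*

$$\max_{k\le J}|\hat\lambda_k-\lambda_k|\le C\exp\Big(-c\min\Big\{\frac\tau{\epsilon^2},\frac1\epsilon\Big\}\Big).$$

*For separated eigenvalues, the left-hand side of (5.5) satisfies the same bound.*

These results depend on the following lemma.

LEMMA 9. *For every $\gamma>0$ there are $c_*,\epsilon_*>0$ such that, with $\eta$ as in (5.2),*

$$[P_\tau u]\le\gamma\|P_\tau u\|+C\eta\|u\|\tag{5.6}$$

*for all $\epsilon\le\epsilon_*$, $0<\tau\le T$ and $u\in\mathscr F$. The same holds for $P_\tau^\dagger$.*

Lemma 2 gives (5.6) only with $\epsilon\tau^{-1/2}$ in place of $\eta$. The improvement comes from estimating the fast part of a solution relative to its current size, however far the solution has decayed.

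### 5.2. Proof of lemma 9.

*Step 1: symbols.* By a symbol we mean a smooth function $b(x,y,p)$, $p\in\mathbb R^n$, that is bounded together with all its derivatives. For $f=\sum f_{\mathbf k}e^{i\mathbf k\cdot x}\in\mathscr F_x$, define

$$\mathrm{Op}(b)f=\sum_{\mathbf k\in\mathbb Z^n}b(x,y,\epsilon\mathbf k)f_{\mathbf k}e^{i\mathbf k\cdot x}.$$

With $q(p)=|p|^2/(1+|p|^2)$ we have $[f]^2=\langle\mathrm{Op}(q)f,f\rangle$. If $b$ and $b'$ are symbols and $b'$ does not depend on $y$, then

$$\|\mathrm{Op}(b)\|\le C,\qquad\mathrm{Op}(b)\mathrm{Op}(b')=\mathrm{Op}(bb')+O(\epsilon),\qquad\mathrm{Op}(b')^\dagger=\mathrm{Op}(\bar b')+O(\epsilon),\tag{5.7a}$$
$$\|\mathrm{Op}(b)f\|\le C[f]\qquad\text{if $b$ vanishes at $p=0$.}\tag{5.7b}$$

To see this, expand $b$ in a Fourier series in $x$, which gives $\mathrm{Op}(b)=\sum_{\mathbf j}e^{i\mathbf j\cdot x}b_{\mathbf j}(y,-i\partial)$. The supremum norms of the multipliers $b_{\mathbf j}$, and their Lipschitz constants in $p$, decay faster than any power of $|\mathbf j|$. Moving $e^{i\mathbf j\cdot x}$ through a multiplier shifts its argument by $\epsilon\mathbf j$. This proves (5.7a). In the situation of (5.7b), $|b_{\mathbf j}|\le C_{\mathbf j}q^{1/2}$ with summable $C_{\mathbf j}$.

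If $b'\ge0$ and $\theta>0$, then $(b'+\theta/2)^{1/2}$ is a symbol. Applying (5.7a) to it gives the Gårding inequality

$$\mathrm{Re}\langle\mathrm{Op}(b')f,f\rangle\ge-\theta\|f\|^2\qquad\text{for }\epsilon\le\epsilon_*(\theta).\tag{5.8}$$

*Step 2: a slow coordinate.* For fixed $(x,p)$, consider the operator

$$\mathscr L_2^\dagger-iF\cdot p-\tfrac12|\alpha^Tp|^2$$

on $\Omega_y$. At $p=0$ it has the algebraically simple eigenvalue $0$, with eigenfunction $1$. By the implicit function theorem and elliptic regularity, this eigenpair continues smoothly to $h(x,p)$ and $\varphi(x,y,p)$ for $|p|\le p_0$, normalized by $\Pi\varphi=1$. Since $\Pi F=0$, second-order perturbation theory gives

$$h(x,p)=-\tfrac12\,p\cdot a^H(x)p+O(|p|^3).$$

We decrease $p_0$ and modify $h$ for $|p|>p_0/2$, so that $h$ becomes a symbol with $cq\le-\mathrm{Re}\,h\le Cq$.

Let $\chi(p)$ be a real smooth cutoff, supported in $|p|<p_0/2$ and equal to one near $0$. Put $\Phi=\mathrm{Op}(\chi\varphi):\mathscr F_x\to\mathscr F$. When $\mathscr A^\dagger$ acts on $\Phi f$, the terms in which each $\partial$ falls on the exponential reproduce the operator above. All other terms are symbols multiplied by $\epsilon$ or $\epsilon^2$. Hence

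$$\mathscr A^\dagger\Phi=\mathrm{Op}(\chi\varphi h)+O(\epsilon)=\Phi\,\mathrm{Op}(h)+O(\epsilon).\tag{5.9}$$

The range of $\Phi^\dagger$ contains only frequencies with $|\epsilon\mathbf k|\le p_0$. Because $\Pi\varphi=1$, the restriction of $\Phi^\dagger$ to $\mathscr F_x$ is $\mathrm{Op}(\chi)$. Splitting $u=\Pi u+Qu$ and using (5.7b), we obtain

$$\|u-\Phi^\dagger u\|\le C[u].\tag{5.10}$$

Write $\mathrm{Op}(h)^\dagger=-D+iD_1$ with $D$ and $D_1$ selfadjoint. By (5.7a), these operators are uniformly bounded and $DD_1-D_1D=O(\epsilon)$. By (5.8),

$$c[f]^2-\theta\|f\|^2\le\langle Df,f\rangle\le C[f]^2+\theta\|f\|^2.\tag{5.11}$$

In the rest of the proof $\theta>0$ is small and $\epsilon\le\epsilon_*(\theta)\le\theta$. The constants $c,C$ do not depend on $\theta$.

*Step 3: a small fast part remains small.* Let $u(s)$ be a smooth solution of $u'=\mathscr Au$. We claim that if $[u(s_1)]^2<\theta\|u(s_1)\|^2$, then

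$$[u(s)]^2\le C\theta\|u(s)\|^2\qquad\text{for }s_1\le s\le s_1+\theta/\epsilon.\tag{5.12}$$

Put

$$f=\Phi^\dagger u,\qquad v=u-f,\qquad N=\frac{\langle Df,f\rangle}{\|f\|^2},\qquad Z=\frac{\mathcal E(v)}{\|f\|^2}.$$

At time $s_1$, (5.10) gives $\|v\|\le C\theta^{1/2}\|u\|$. Hence $f\ne0$, $Z\le C\theta$ and $[f]^2\le C\theta\|f\|^2$ at that time. By (5.11), also $N(s_1)\le C\theta$.

Consider the maximal subinterval of $[s_1,s_1+\theta/\epsilon]$, starting at $s_1$, on which $f\neq0$ and $Z<1$. On it we have $\|u\|\le C\|f\|$. By (5.9),

$$f'=(-D+iD_1)f+e,\qquad\|e\|\le C\epsilon\|f\|.$$

Differentiating the quotient $N$ gives

$$\|f\|^2N'=-2\|(D-N)f\|^2+2\,\mathrm{Re}\langle Df,iD_1f\rangle+2\,\mathrm{Re}\langle(D-N)f,e\rangle .$$

The first term is nonpositive, and the second is bounded by $\|DD_1-D_1D\|\,\|f\|^2$. Hence $N'\le C\epsilon$, so that $N\le C\theta$ on the subinterval. By (5.11),

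$$[f]^2\le C\theta\|f\|^2.\tag{5.13}$$

Next, $v'=\mathscr Av+(\mathscr Af-f')$. We have $\|\mathscr Af\|\le C([f]+\epsilon\|f\|)$, because $\mathscr L_2f=0$ and $f$ contains only frequencies $|\epsilon\mathbf k|\le p_0$. By (5.7), $f'$ satisfies the same bound. Thus

$$\|\mathscr Af\|+\|f'\|\le C\theta^{1/2}\|f\|.\tag{5.14}$$

Moreover $\Phi^\dagger v=f-\Phi^\dagger f$. Applying (5.10) to $v$ and to $f$ gives $\|v\|\le C([v]+[f])$. We insert this, (5.13) and (5.14) in (3.1) and obtain

$$\mathcal E(v)'\le-c\,\mathcal E(v)+C\theta\|f\|^2,\qquad\text{hence}\qquad Z'\le-(c-C\theta^{1/2})Z+C\theta .$$

For small $\theta$ it follows that $Z\le C\theta\le\frac12$. By (5.14), $f$ cannot reach zero in finite time. The subinterval is therefore the whole interval. Since $[u]\le[f]+\|v\|$ and $\|f\|\le C\|u\|$, this proves (5.12).

*Step 4: conclusion.* Fix $\theta$ so small that $C\theta\le\gamma^2$ in (5.12). Let $s_2=\tau/\epsilon^2$ and $\sigma=\min\{s_2,\theta/\epsilon\}$.

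If $[u(s)]^2<\theta\|u(s)\|^2$ for some $s\in[s_2-\sigma,s_2]$, then $[u(s_2)]\le\gamma\|u(s_2)\|$ by step 3. Otherwise, (3.1) gives $\mathcal E(u)'\le-c\theta\,\mathcal E(u)$ throughout this interval, for small $\epsilon$. In that case

$$[u(s_2)]\le\|u(s_2)\|\le Ce^{-c\theta\sigma}\|u(s_2-\sigma)\|\le Ce^{-c\theta\sigma}\|u(0)\|.$$

In both cases (5.6) holds with $c_*=c\theta^2$. □

### 5.3. Proofs of theorem 7 and corollary 8.

*Proof of theorem 7.* We first factor $P$ through the slow variables. Since $1-\Pi_w=(1-\Pi_w)Q$, we have $\|Pu\|\le\|\Pi_wPu\|+C[Pu]$. Lemma 9 with a small fixed $\gamma$ gives

$$\|Pu\|\le2\|\Pi_wPu\|+C\eta\|u\|.$$

We now use the factorization argument of Douglas [10]. The linear map $(\Pi_wPu,\eta u)\mapsto Pu$ has norm $O(1)$ on a subspace of $\mathscr F_x\oplus\mathscr F$. Extend it to the whole space with the same norm, and let $U:\mathscr F_x\to\mathscr F$ be its first component. Doing the same for $P^\dagger$ and $\Pi$, and taking adjoints, we obtain a map $V:\mathscr F\to\mathscr F_x$. These maps satisfy

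$$P=U\Pi_wP+O(\eta),\qquad P=PV+O(\eta),\qquad\|U\|+\|V\|\le C.\tag{5.15}$$

Let $\nu=\eta+\zeta$. By (5.3), $\nu\le\delta$. Define

$$A=\Pi_wP:\mathscr F\to\mathscr F_x,\qquad B=U\tilde S_1\tilde S_1^+:\mathscr F_x\to\mathscr F .$$

From (5.1) and (5.15),

$$A=\tilde S_1V+O(\nu),\qquad\tilde S_2=AU\tilde S_1+O(\nu),\qquad UA=P+O(\nu).$$

The operators $\tilde S_1\tilde S_1^+$ and $\tilde S_1^+\tilde S_1$ are orthogonal projections. Furthermore, $\|\tilde S_1^+\|\le1/\delta$ and $\|\tilde S_1\tilde S_1^+\tilde S_1-\tilde S_1\|\le\delta$. It follows that

$$K=AB+O(\nu/\delta),\qquad BA=U\tilde S_1\tilde S_1^+\tilde S_1V+O(\nu)=P+O(\delta).\tag{5.16}$$

In particular $\|K\|\le C$. In the product $KA$ the factor $1/\delta$ does not appear:

$$KA=\tilde S_2(\tilde S_1^+\tilde S_1)V+O(\nu)=AU\tilde S_1\tilde S_1^+\tilde S_1V+O(\nu)=AP+O(\delta).\tag{5.17}$$

Next we count eigenvalues. By (5.3), both $\delta/\tau$ and $\nu/(\delta\tau)$ are small. By (3.7) and (5.16), every operator on the segment from $P$ to $BA$ has resolvent $O(1/\tau)$ on $|z|=r_\tau$. The spectrum of $BA$ outside this circle therefore consists of $J$ eigenvalues. The products $AB$ and $BA$ have the same nonzero spectrum, with the same algebraic multiplicities, and

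$$(z-AB)^{-1}=z^{-1}\big(1+A(z-BA)^{-1}B\big)=O(1/\tau)\qquad(|z|=r_\tau).$$

The same argument along the segment from $AB$ to $K$ shows that the spectrum of $K$ outside the circle consists of $J$ eigenvalues, and that $(z-K)^{-1}=O(1/\tau)$ on the circle.

Let $\hat E$ be the Riesz projection of $K$ for these eigenvalues, so that $\|\hat E\|\le C/\tau$. Put $\kappa=\delta/\tau^2$. Integrating the identity

$$(z-K)^{-1}A-A(z-P)^{-1}=(z-K)^{-1}(KA-AP)(z-P)^{-1}$$

over the circle and using (5.17), we get $\hat EA-AE=O(\kappa)$. By (3.6a), the map $W=\hat EA|_{\mathscr V}$ thus satisfies

$$W=A|_{\mathscr V}+O(\kappa)=P|_{\mathscr V}+O(\epsilon+\kappa).$$

By (3.6b) it is uniformly bounded below. As both spaces have dimension $J$, it is an isomorphism from $\mathscr V$ onto the range of $\hat E$. Also,

$$KW-WP=\hat E(KA-AP)|_{\mathscr V}=O(\delta/\tau).$$

Consequently

$$W^{-1}KW=P|_{\mathscr V}+O(\tau\kappa).$$

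We apply lemma 4 to the eigenvalue curves along the segment between $P|_{\mathscr V}$ and $W^{-1}KW$. This gives (5.4). If $\ell_k=1$, it also gives an eigenvector $v=\phi_k+O(\kappa)$ of $W^{-1}KW$. Then $\hat\phi_k=Wv/\Lambda_k$ is an eigenfunction of $K$, and $\hat\phi_k=\Pi_w\phi_k+O(\kappa)$.

Finally, $K'=\tilde S_2^\dagger(\tilde S_1^\dagger)^+$ and $S_{j\tau}^\dagger=\Pi(P^\dagger)^jw$. The adjoints of (5.15) read

$$P^\dagger=V^\dagger\Pi P^\dagger+O(\eta),\qquad P^\dagger=P^\dagger wU^\dagger+O(\eta).$$

The preceding argument, with $(P,A,U,V)$ replaced by $(P^\dagger,\Pi P^\dagger,V^\dagger,U^\dagger)$, yields $\hat\xi_k=\Pi\xi_k+O(\kappa)$. □

*Proof of corollary 8.* If the constant in the lower bound for $\tau$ is large and $\epsilon$ is small, then $\eta\le\epsilon^{16}\le\tau^8$. Hence $\eta/\tau\le\eta^{7/8}$ and $\delta/\tau^2\le\eta^{1/4}$, so (5.3) holds. Since $|\Lambda_k|\ge e^{-\omega T}$, (5.4) gives $|\hat\lambda_k-\lambda_k|\le C\eta^{1/(4J)}$. The eigenfunction bound follows from (5.5). □

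### 5.4. Implications for the homogenized process.

Let $\lambda_k^H$ be a simple eigenvalue of $\mathscr L^H|_{\mathscr V^H}$. By lemma 3, the corresponding eigenvalue of $\mathscr L$ is $\lambda_k=\lambda_k^H+O(\epsilon)$. Under the assumptions of corollary 8 we therefore have

$$\hat\lambda_k=\lambda_k^H+O(\epsilon)\qquad\text{for }C\epsilon^2\log(1/\epsilon)\le\tau\le T.$$

In [7, equation (5.21)] this accuracy is obtained for $\tau$ of order one. The remaining $O(\epsilon)$ term bounds the difference between the multiscale and homogenized spectra, which would be present under full observation as well.

## 6. Examples.

In this section $s=\tau/\epsilon^2$.

### 6.1. A slow angle driven by a fast angle.

Consider the system on the two-dimensional torus

$$dX_t=\Big(1+\frac{\sqrt2}\epsilon\cos Y_t\Big)dt,\qquad dY_t=\frac{\sqrt2}\epsilon\,dW_t .$$

It satisfies (A1)–(A3), with $\mathscr L^H=\partial_x^2+\partial_x$. The uniform law is stationary, so we take $w=1$. We choose $T=1$ and $\omega=2$. The leading eigenvalues are then close to $0$ and $-1\pm i$, and they are separated for small $g_0$.

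Each $S_t$ is a Fourier multiplier. In particular $S_te^{ix}=\sigma(t)e^{ix}$, with

$$\sigma(\tau)=e^{i\tau}\langle e^{s\mathcal M}1,1\rangle,\qquad\mathcal M=\partial_y^2+i\epsilon\sqrt2\cos y .$$

On even functions, $\partial_y^2$ has the simple eigenvalues $0,-1,-4,\dots$. By analytic perturbation theory, the first two eigenvalues of $\mathcal M$ are $\mu_0=-\epsilon^2+O(\epsilon^4)$ and $\mu_1=-1+O(\epsilon^2)$. The eigenfunction for $\mu_0$ with mean one is $v=1+i\epsilon\sqrt2\cos y+O(\epsilon^2)$.

The perturbation maps $1$ into the span of $\cos y$. The projection of $1$ onto the rest of the spectrum is therefore $O(\epsilon^2)$, both for $\mathcal M$ and for its adjoint. Hence

$$\sigma(\tau)=e^{i\tau}\big(c_0e^{s\mu_0}+c_1e^{s\mu_1}+O(\epsilon^4e^{-3s})\big).$$

Here $c_0=(\int v^2\,dy)^{-1}=1+\epsilon^2+O(\epsilon^3)$. Setting $s=0$ gives $c_1=-\epsilon^2+O(\epsilon^3)$.

The true eigenvalue is $\Lambda=e^{i\tau+s\mu_0}$. One lag returns $\sigma(\tau)$. Two lags return $\sigma(2\tau)/\sigma(\tau)$, for every threshold $\delta<|\sigma(\tau)|$. As $\epsilon\to0$ and $s\to\infty$ with $\tau\le1$,

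$$\frac{\sigma(\tau)}\Lambda-1\sim\epsilon^2,\qquad\qquad\Big|\frac{\sigma(2\tau)}{\sigma(\tau)}-\Lambda\Big|\asymp\epsilon^2e^{-\tau/\epsilon^2}.$$

Thus the order $\epsilon^2$ in theorem 5 is attained. For $\tau\le\epsilon$, the exponent in corollary 8 is correct up to the value of $c$.

### 6.2. Forcing by two Ornstein–Uhlenbeck processes.

In this example the lower bounds apply to every procedure based on the same lags. The fast variables are unbounded, so the example lies outside the compact setting of our theorems.

Let $Y^1,Y^2$ be independent stationary Ornstein–Uhlenbeck processes with covariances $e^{-j|t|/\epsilon^2}$, $j=1,2$. On the circle, with $X_0$ uniform and independent of the noises, let

$$dX_t=\frac1\epsilon\sum_{j=1}^2j\sqrt{b_j/2}\;Y^j_t\,dt+\alpha\,dW_t .$$

Before reduction modulo $2\pi$, the increments of $X$ are centered Gaussian with variance

$$V(t)=a^Ht-\epsilon^2\sum_jb_j\big(1-e^{-jt/\epsilon^2}\big),\qquad a^H=\alpha^2+b_1+2b_2 .$$

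The number $V(t)$ determines $S_t$. The process $X_t+\epsilon\sum_j\sqrt{b_j/2}\,Y_t^j$ is a Brownian motion with variance rate $a^H$. Hence $-a^H/2$ is an exact eigenvalue of the generator.

Let $s\ge1$ and $z_j=e^{-js}$, and start from $\alpha^2=b_1=b_2=1$. Change $b_1$, $b_2$ and $a^H$ by

$$\frac{(1-z_2)^2}{10},\qquad-\frac{(1-z_1)^2}{10},\qquad\frac{(1-z_1)(1-z_2)(z_1-z_2)}{10s},$$

respectively, and adjust $\alpha^2$ accordingly. The parameters $\alpha^2,b_1,b_2$ remain in $[\frac12,\frac32]$. Substitution shows that $V(\tau)$ and $V(2\tau)$ are unchanged. No procedure based on $S_\tau$ and $S_{2\tau}$ can therefore have a worst-case eigenvalue error below $c\,s^{-1}e^{-s}$ on this family.

Similarly, changing $b_1$ by $1/10$ and $a^H$ by $(1-z_1)/(10s)$ leaves $V(\tau)$ unchanged. No procedure based on $S_\tau$ alone can have a worst-case error below $c\,\epsilon^2/\tau$.

## 7. Conclusion.

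We have analyzed the error that hidden fast variables cause in the spectral estimation of smooth multiscale diffusions on tori, under assumptions (A1)–(A3). With one lag and data near local equilibrium, the error in a separated generator eigenvalue is $O(\epsilon^2/\tau)$, and this order is attained. With a second lag from the same timeseries, the error becomes exponentially small in $\min\{\tau/\epsilon^2,1/\epsilon\}$, for sampling intervals down to a logarithmic multiple of the fast timescale. The proof requires neither reversibility, nor analytic coefficients, nor a finite number of slow modes.

The analysis has several limitations. It uses compactness of the state space, so unbounded fast variables need further work. Sampling and discretization errors enter through the number $\zeta$, which we have not bounded in terms of the length of the timeseries. Finally, the cap $1/\epsilon$ in the exponent comes from the length of the time interval in (5.12). We do not know the optimal exponent for $\tau\gg\epsilon$.

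## Appendix A. The invariant density.

Let $\rho^H>0$ be the invariant density of the homogenized process.

PROPOSITION 10. *Assume (A1)–(A3). For small $\epsilon$, the process (1.1) has a unique invariant probability density $r\rho$, and*

$$\sup_x\|r(x,\cdot)-\rho^H(x)\|_{L^2(\Omega_y)}\le C\epsilon.\tag{A.1}$$

*In particular, $w=r/\Pi r$ satisfies (W1) and (W2).*

*Proof of proposition 10.* Apply lemma 3 with $\omega$ so small that $J=1$. Then $\mathscr V$ consists of the constants, and there is $r\in\mathscr F$ with

$$\|P_t^\dagger u-\langle u,1\rangle r\|\le Ce^{-\omega t}\|u\|,\qquad\|r\|\le C.\tag{A.2}$$

Thus $r=\lim_{t\to\infty}P_t^\dagger1\ge0$, and $r\rho$ is an invariant probability density. It is unique because $\mathscr F$ is dense in $L^1(\rho\,dx\,dy)$, where $P_t^\dagger$ is a contraction. To obtain (A.1), we interpolate between an expansion of high order and a rough bound on derivatives.

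For the expansion we solve $\mathscr L_2^\dagger r_j+\mathscr L_1^\dagger r_{j-1}+\mathscr L_0^\dagger r_{j-2}=0$, with terms of negative index equal to zero. Let $\Theta'$ be the corrector (2.1) for the adjoint. The $Q$-parts of these equations are satisfied by

$$r_j=f_j+\Theta'f_{j-1}+q_j,\qquad q_j=-(\mathscr L_2^\dagger)^{-1}Q\big(\mathscr L_1^\dagger Qr_{j-1}+\mathscr L_0^\dagger r_{j-2}\big),$$

for any smooth functions $f_j(x)$. The $\Pi$-parts reduce to

$$(\mathscr L^H)^\dagger f_j=-\Pi\big(\mathscr L_1^\dagger q_{j+1}+\mathscr L_0^\dagger Qr_j\big).$$

The right-hand side depends only on $f_0,\dots,f_{j-1}$. It has integral zero because $\mathscr L_11=\mathscr L_01=0$. We can therefore take $f_0=\rho^H$ and solve recursively for $f_j$ with integral zero.

The sum $\tilde r=\sum_{j\le2n+3}\epsilon^jr_j$ satisfies $\langle\tilde r,1\rangle=1$ and $\|\mathscr L^\dagger\tilde r\|\le C\epsilon^{2n+2}$. Since $\langle\mathscr L^\dagger\tilde r,1\rangle=0$, (A.2) gives

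$$\|r-\tilde r\|=\Big\|\int_0^\infty P_t^\dagger\mathscr L^\dagger\tilde r\,dt\Big\|\le C\epsilon^{2n+2}.\tag{A.3}$$

For the derivatives, let $u(s)=e^{s\mathscr A^\dagger}1$, and put

$$\|u\|_k^2=\sum_{|\mathbf j|\le k}\|\partial^{\mathbf j}u\|^2,\qquad\mathcal G_k=\sum_{|\mathbf j|\le k}\big(\|\nabla_y\partial^{\mathbf j}u\|^2+\|\alpha^T\partial\,\partial^{\mathbf j}u\|^2\big).$$

By Leibniz's rule, for $|\mathbf j|\le k$,

$$(\partial^{\mathbf j}\mathscr A^\dagger-\mathscr A^\dagger\partial^{\mathbf j})u=\epsilon(e_0+\nabla_y\cdot e_1),\qquad\|e_0\|^2+\|e_1\|^2\le C(\|u\|_k^2+\mathcal G_k).$$

Indeed, terms of order $k+1$ in $\partial$ arise only when exactly one derivative falls on $\alpha\alpha^T$. They retain one factor $\alpha^T\partial$, so they are controlled by $\mathcal G_k$.

We apply lemma 1 to each $\partial^{\mathbf j}u$, integrate the term $\nabla_y\cdot e_1$ by parts, and absorb $C\epsilon\,\mathcal G_k$ in the dissipation. This gives

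$$\frac d{ds}\sum_{|\mathbf j|\le k}\mathcal E(\partial^{\mathbf j}u)\le-c\sum_{|\mathbf j|\le k}[\partial^{\mathbf j}u]^2+C\epsilon\|u\|_k^2 .$$

For any smooth $v$ we have $\|v\|^2=[v]^2+\|R^{1/2}\Pi v\|^2$ and $\|R^{1/2}\Pi\,\partial v\|\le C\|v\|$. For $k\ge1$ and small $\epsilon$, the right-hand side is therefore at most $-c\|u\|_k^2+C\|u\|_{k-1}^2$. By (A.2), $\|u\|_0$ is uniformly bounded. Induction gives $\|u(s)\|_{2n}\le C$ for all $s$, and hence $\|r\|_{2n}\le C$.

It follows that $r-\tilde r$ has norm $O(\epsilon^{-2n})$ in $H^{2n}(\Omega_x;L^2(\Omega_y))$. Interpolating with (A.3), its norm in $H^n(\Omega_x;L^2(\Omega_y))$ is $O(\epsilon)$. Since $\tilde r=\rho^H+O(\epsilon)$ uniformly, Sobolev embedding gives (A.1). In particular $\Pi r\ge c$, and (W1) and (W2) follow. □

We also justify the remark on reversibility made in section 1. Detailed balance would require

$$r\rho\,(\epsilon^{-1}F_1+F_0)=\tfrac12\nabla_x\cdot(\alpha\alpha^Tr\rho)$$

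in the sense of distributions. If this holds along a sequence $\epsilon\to0$, then multiplication by $\epsilon$ and (A.1) give $F_1\equiv0$.
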